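\documentclass[reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\fmin}{f_{\min}}
\newcommand{\ub}{\mathrm{ub}}
\newcommand{\Beta}{\mathrm{B}}
\newcommand{\eps}{\varepsilon}
\newcommand*\dif{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}

\title[Exact asymptotics of the push-forward hierarchy]{The convergence threshold and exact error asymptotics of the push-forward sum-of-squares hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $f$ be a nonconstant polynomial of degree $d$ that is bounded below on $\R^n$. We study Lasserre's push-forward upper bounds on its infimum, for the reference measure with density proportional to $\exp(-\sum_i|x_i|^\alpha)$. Slot and Wiedmer exhibit, for each $\alpha>0$, a polynomial for which these bounds do not converge to the infimum. We settle the question for every $f$: convergence holds if and only if $d\le2\alpha$. In every convergent case we find the asymptotics of the error at level $r$, including the leading constant. If the infimum is attained, the error has order $r^{-(2-d/\alpha)}$ for $d<2\alpha$, and order $1/\log^2r$ for $d=2\alpha$. Otherwise it is an explicit fractional power of these rates. Under a Gaussian, the hierarchy thus fails for all polynomials of degree at least $6$, and it is logarithmically slow for all quartics. We also show that for $\alpha<1$ even the standard measure-based bounds fail for every $f$.
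\end{abstract}

\maketitle

\section{Introduction}
Let $f\in\R[\x]$ be a nonconstant $n$-variate polynomial of degree $d$. We are interested in the value
\[
\fmin:=\inf_{\x\in\R^n}f(\x),
\]
which we always assume to be finite, but not necessarily attained. For a reference measure $\mu$ with finite moments, Lasserre~\cite{Las11} bounds $\fmin$ from above by
\begin{equation}\label{EQ:ub}
\ub(f,\mu)_r:=\min_{\sigma\in\Sigma[\x]_{2r}}\Big\{\int f\sigma\dif\mu:\int\sigma\dif\mu=1\Big\},
\end{equation}
where $\Sigma[\x]_{2r}$ consists of the sums of squares of degree at most $2r$. We call these the \emph{standard bounds}. They are eigenvalues of matrices of size $\binom{n+r}{r}$.

\subsection*{Push-forward measures}
The matrix size drops to $r+1$ if one only allows densities $s\circ f$, with $s$ a univariate sum of squares~\cite{Las20}. Writing $f_\#\mu$ for the image of $\mu$ under $f$, this gives the \emph{push-forward bounds}
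\begin{equation}\label{EQ:pf}
\ub_\#(f,\mu)_r:=\min_{s\in\Sigma[t]_{2r}}\Big\{\int t\,s(t)\dif f_\#\mu(t):\int s(t)\dif f_\#\mu(t)=1\Big\}.
\end{equation}
For optimization over a sufficiently regular compact set with the Lebesgue measure, Laurent and Slot~\cite{LS21} show that both hierarchies have error $O(\log^2r/r^2)$.

\subsection*{The non-compact setting}
For $\alpha>0$, let $\Gamma_\alpha$ be the probability measure on $\R^n$ with density
\[
w_\alpha(\x)=C_\alpha e^{-V(\x)},\qquad V(\x):=\sum_{i=1}^n|x_i|^\alpha .
\]
The standard bounds converge to $\fmin$ when $\alpha\ge1$~\cite{Las11}. For the Gaussian ($\alpha=2$), Gribling, Klep and Kumar~\cite{GKK} prove that their error is $O(1/r)$ if $\fmin$ is attained, and give examples with slower polynomial rates if it is not. The unattained case is studied further by Zhao~\cite[Section~18]{Zhao}. For the push-forward bounds, the best result we are aware of is the following.

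\begin{theorem}[Slot and Wiedmer~\cite{SW}]\label{THM:SW}
For $\alpha>0$ and $f=x_1^2+x_1^{2\lceil\alpha\rceil+2}$, we have $\lim_r\ub_\#(f,\Gamma_\alpha)_r>\fmin$. For $\alpha<1$ and $f=x_1^2$, we have $\lim_r\ub(f,\Gamma_\alpha)_r>\fmin$.
\end{theorem}

Slot and Wiedmer expect this behaviour for a wider class of polynomials, and conjecture in particular that the quadratic term in the first example can be dropped.

\subsection{Our contributions}
First, we identify all polynomials for which the push-forward bounds converge. Only the degree matters.

\begin{theorem}[Threshold]\label{THM:threshold}
Let $\alpha>0$, and let $f\in\R[\x]$ be bounded below, of degree $d\geq1$. Then
\[
\lim_{r\to\infty}\ub_\#(f,\Gamma_\alpha)_r=\fmin\quad\Longleftrightarrow\quad d\le2\alpha .
\]
\end{theorem}

Second, we determine the error up to a factor $1+o(1)$ in every convergent case. Let $f_d$ be the homogeneous part of $f$ of degree $d$, which is nonnegative and nonzero. Put
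\[
\beta:=2\alpha/d,\qquad\kappa:=\min\{V(\x):f_d(\x)=1\}>0 .
\]
With $\Beta$ the Beta function, define for $\beta\ge1$ the scales
\begin{equation}\label{EQ:tau}
\begin{aligned}
a_r&:=\Big(\frac{2\,\Beta(\beta/2,1/2)\,r}{\kappa}\Big)^{1/\beta},&\tau_r&:=\frac{2\beta}{\beta-1}\cdot\frac r{a_r}&&\text{if }\beta>1,\\
a_r&:=r,&\tau_r&:=\frac\kappa\pi\log r&&\text{if }\beta=1.
\end{aligned}
\end{equation}
If $\fmin$ is attained, let
\[
\lambda:=\sup\{s>0:(f-\fmin)^{-s}\text{ is locally integrable on }\R^n\}
\]
be the real log canonical threshold of $f-\fmin$. It equals $n/2$ if the Hessian is positive definite at every minimizer. If $\fmin$ is not attained, define $A,\theta>0$ by
\begin{equation}\label{EQ:Phi}
\Phi(t):=\min\{V(\x):f(\x)\le\fmin+t\}\sim At^{-\theta}\qquad(t\downarrow0).
\end{equation}
Lemma~\ref{LEM:density} shows that $0<\lambda<\infty$ in the first case, and that $A,\theta$ exist in the second.

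\begin{theorem}[Exact asymptotics]\label{THM:rates}
Let $f\in\R[\x]$ be bounded below, of degree $1\le d\le2\alpha$, and let $r\to\infty$.
\begin{enumerate}
\item[(i)] If $\fmin$ is attained, and $j_{\lambda-1}$ is the first positive zero of the Bessel function $J_{\lambda-1}$, then
\[
\ub_\#(f,\Gamma_\alpha)_r-\fmin\sim\Big(\frac{j_{\lambda-1}}{\tau_r}\Big)^2 .
\]
\item[(ii)] If $\fmin$ is not attained, then
\[
\ub_\#(f,\Gamma_\alpha)_r-\fmin\sim\Big(\frac{A}{\Beta(\theta,1/2)\,\tau_r}\Big)^{2/(2\theta+1)} .
\]
\end{enumerate}
\end{theorem}

For the Gaussian and an attained minimum, the two theorems read
\[
\ub_\#(f,\Gamma_2)_r-\fmin\sim
\begin{cases}
j_{\lambda-1}^2/(4\kappa r)&\text{if }d=2,\\
\pi^2j_{\lambda-1}^2/(\kappa\log r)^2&\text{if }d=4,\\
\text{a positive constant}&\text{if }d\ge6.
\end{cases}
\]
So the two hierarchies separate already in degree $4$, where both converge. For every fixed quartic with a minimizer, the push-forward bounds need matrices of size $\exp(\Theta(\eps^{-1/2}))$ to reach error $\eps$. By~\cite{GKK}, size $O(\eps^{-n})$ is enough for the standard bounds. As examples, the push-forward error is asymptotic to $\pi^4/(4\log^2r)$ for $f=(x^2-1)^2$ on $\R$, and to $(\pi/(4\log r))^{2/3}$ for $f=x_1^2+(x_1x_2-1)^2$ on $\R^2$ (here $\kappa=2$ and $A=\theta=1$).

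Third, the second half of Theorem~\ref{THM:SW} extends to all polynomials.

\begin{theorem}\label{THM:standard}
For $\alpha\in(0,1)$ there is a constant $M$, depending only on $\alpha$, with the following property. Let $f\in\R[\x]$ be nonconstant and bounded below, with lexicographically leading term $c\,\x^\gamma$. Then
\[
\ub(f,\Gamma_\alpha)_r-\fmin\ge\tfrac12|c|\,(4M|\gamma|)^{-|\gamma|}\qquad\forall\,r\in\N.
\]
\end{theorem}

\subsection{High-level approach and related work}
The bound~\eqref{EQ:pf} is the smallest zero of the orthogonal polynomial of degree $r+1$ for $f_\#\Gamma_\alpha$; see~\cite{dKL,Las20}. After the substitution $t=\fmin+x^2$, this measure becomes an even weight that decays roughly like $\exp(-\kappa|x|^\beta)$. We show that, near the origin and for this weight, even polynomials of degree $2r$ behave like entire functions of exponential type $\tau_r$. It remains to find how well such functions can concentrate at the origin.

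\medskip\noindent\textbf{Moment problems.}
The value $\beta=1$ is the classical threshold for moment determinacy, and our proof of nonconvergence follows the argument behind Krein's criterion (see~\cite{Simon}). The relation between indeterminacy and smallest zeros is also classical~\cite{Chihara}. Indeterminacy of powers of a Gaussian, and of certain Gaussian polynomials, was studied by Berg~\cite{Berg} and Slud~\cite{Slud}. To treat every $f$, we prove a lower bound on the density of $f_\#\Gamma_\alpha$ that needs no coercivity or nondegeneracy.

\medskip\noindent\textbf{Exponential weights.}
Zeros of orthogonal polynomials are well understood for Freud weights and other regular exponential weights~\cite{KM,LL}. Our weight may be singular at each critical value of $f$, and we control its tail only on a logarithmic scale, so we argue directly. We do borrow from that theory. For $\beta>1$, $a_r$ is a Mhaskar--Rakhmanov--Saff number, and our test functions come from writing equilibrium measures as mixtures of arcsine laws~\cite{ST}. Related approximation results under Carleman's condition are given by Koehler and Wu~\cite{KW}.

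\medskip\noindent\textbf{Bessel zeros.}
For determinate measures that vary regularly at an endpoint, Eichinger, Luki\'c and Woracek~\cite[Theorem~1.9]{ELW} show that the smallest zeros follow Bessel zeros, on a scale given implicitly by the Christoffel function. The main point of Theorem~\ref{THM:rates}(i) is the explicit scale. Part (ii) lies outside their setting. Our passage to entire functions by normal families follows an idea of Lubinsky~\cite{Lub}. The use of resolution of singularities to find the density near $\fmin$ is standard for compactly supported measures~\cite{AGV}; we carry it out on projective space.

\subsection{Notations}
From now on we normalize $\fmin=0$. We write $\nu:=f_\#\Gamma_\alpha$, $v$ for its density, $W(x):=|x|\,v(x^2)$, and $E_r:=\ub_\#(f,\Gamma_\alpha)_r$. Then $\int h\dif\nu=\int_\R h(x^2)W(x)\dif x$. Since~\eqref{EQ:pf} has an optimal solution that is a single square,
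\begin{equation}\label{EQ:rayleigh}
E_r=\min_{\deg p\le r}\frac{\int t\,p^2\dif\nu}{\int p^2\dif\nu}=\min_{P\in\mathcal P_r}\frac{\int x^2P^2W\dif x}{\int P^2W\dif x},
\end{equation}
where $\mathcal P_r$ is the space of even real polynomials of degree at most $2r$, and $p,P\neq0$. We write $g\sim h$ if $g/h\to1$, and $s_+:=\max\{s,0\}$. Constants $c,C>0$ may depend on $f$, $\alpha$ and on parameters already fixed, but never on $r$.

\section{The push-forward bounds fail to converge when \texorpdfstring{$d>2\alpha$}{d>2 alpha}}
We begin with two lemmas that are used throughout. The first contains all we need to know about $f$. It is proved in Appendix~\ref{SEC:density}.

\begin{lemma}\label{LEM:density}
The measure $\nu$ has a density $v$ with the following properties.
\begin{enumerate}
\item[(a)] For all $\kappa'<\kappa$, we have $\int\exp(\kappa't^{\beta/2})\dif\nu(t)<\infty$.
\item[(b)] For all $\eps,t_0>0$, there is a $C$ with $-\log v(t)\le(1+\eps)\kappa t^{\beta/2}+C$ for $t\ge t_0$.
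\item[(c)] If $\fmin$ is attained, then $0<\lambda<\infty$, and $v(t)\sim c\,t^{\lambda-1}\log^{m-1}(1/t)$ as $t\downarrow0$, for some $c>0$ and some integer $m\ge1$.
\item[(d)] If $\fmin$ is not attained, then~\eqref{EQ:Phi} holds for some $A,\theta>0$. As $t\downarrow0$, we have $-\log v(t)\le(1+o(1))At^{-\theta}$ and $-\log\nu([0,t])\sim At^{-\theta}$.
\end{enumerate}
\end{lemma}

The second bounds a polynomial on the imaginary axis. For $0<y\le a<\infty$, let
\[
k_y(x):=\frac{y}{\pi(x^2+y^2)},\qquad\omega_{y,a}(x):=k_y(x)\sqrt{\frac{a^2+y^2}{a^2-x^2}}\quad(|x|<a),
\]
with $\omega_{y,a}=0$ elsewhere, and let $\omega_{y,\infty}:=k_y$. These are probability densities. They give the harmonic measure at $iy$ of the complement of $[-a,a]$ and of the upper half-plane, respectively. We have
\begin{equation}\label{EQ:omega}
\omega_{y,a}\le2k_y\quad(|x|\le a/2),\qquad\omega_{y,a}\le\frac{2y}{a\sqrt{a^2-x^2}}\quad(a/2<|x|<a).
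\end{equation}
It follows that the integrals of $|\log|x/y||$ and of $\log(\omega_{y,a}/k_y)$ against $\omega_{y,a}$ are bounded by an absolute constant. Since $k_y\le1/y$, we get, with $C$ absolute,
\begin{equation}\label{EQ:logs}
\int\big|\log|x|\big|\,\omega_{y,a}\dif x\le|\log y|+C,\qquad\int\omega_{y,a}\log\omega_{y,a}\dif x\le\log(1/y)+C .
\end{equation}

\begin{lemma}\label{LEM:entropy}
There is an absolute constant $C_0$ such that the following holds. Let $0<y\le a\le\infty$, and let $w\ge0$ be integrable with $\int(\log(1/w))_+\,\omega_{y,a}\dif x<\infty$. Then every complex polynomial $P$ of degree at most $N$ satisfies
\[
y\,|P(iy)|^2\le C_0\exp\Big(\frac{2Ny}a+\int\omega_{y,a}\log\frac1w\dif x\Big)\int_\R|P|^2w\dif x .
\]
\end{lemma}
\begin{proof}
Write $\omega=\omega_{y,a}$. For $a<\infty$, the Green function of the complement of $[-a,a]$ with pole at infinity equals $\arsinh(y/a)\le y/a$ at $iy$. The maximum principle therefore gives
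\[
\log|P(iy)|\le Ny/a+\int\omega\log|P|\dif x.
\]
For $a=\infty$ this is the Poisson inequality, applied to each linear factor of $P$. By Jensen's inequality, $\int\omega\log(|P|^2w/\omega)\dif x\le\log\int|P|^2w\dif x$. Combine these two facts with~\eqref{EQ:logs}.
\end{proof}

The next proposition is one direction of Theorem~\ref{THM:threshold}. The other direction follows from Theorem~\ref{THM:rates}, as $\tau_r\to\infty$.

\begin{proposition}
If $d>2\alpha$, then $\inf_rE_r>0$.
\end{proposition}
\begin{proof}
Let $w(x)=|x|\,v(1+x^2)$. By Lemma~\ref{LEM:density}(b), $\log(1/w)\le|\log|x||+C(1+|x|^\beta)$. As $\beta<1$, the integral of the right-hand side against $k_y$ is bounded uniformly for $1/2\le y^2\le1$. Given a real polynomial $p$ and $t\in[0,1/2]$, apply Lemma~\ref{LEM:entropy} with $P(x)=p(1+x^2)$, $y=\sqrt{1-t}$ and $a=\infty$. This gives $p(t)^2\le C\int p^2\dif\nu$, with $C$ independent of $p$ and $t$.

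Hence every feasible $s$ in~\eqref{EQ:pf} satisfies $s\le C$ on $[0,1/2]$. Choose $\eta\in(0,1/2]$ with $C\nu([0,\eta])\le1/2$. Then $\int_\eta^\infty s\dif\nu\ge1/2$, and so $E_r\ge\eta/2$ for all $r$.
\end{proof}

\section{The error is governed by a Bessel zero when the minimum is attained}
In this section and the next, we assume $\beta\ge1$ and write $\tau=\tau_r$. The following two lemmas show that $\tau$ is the correct scale. The first is used for lower bounds on $E_r$, and the second for upper bounds.

\begin{lemma}\label{LEM:scale}
Uniformly for $1/\tau\le y\le1$, we have
\[
\frac{4ry}{a_r}+\kappa\int|x|^\beta\omega_{y,a_r}\dif x\le(2+o(1))\,\tau y .
\]
\end{lemma}
\begin{proof}
Write $a=a_r$. If $\beta=1$, substituting $s=\sqrt{a^2-x^2}$ shows that the integral equals $\frac{2y}\pi\arsinh(a/y)=(1+o(1))\frac{2y}\pi\log r$. The first term is $4y=o(\tau y)$.

If $\beta>1$, then $x^2+y^2\ge x^2$ bounds the integral by
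\[
\frac{y\sqrt{a^2+y^2}}\pi\,a^{\beta-2}\,\Beta\Big(\frac{\beta-1}2,\frac12\Big).
\]
Since $\Beta(\frac{\beta-1}2,\frac12)\Beta(\frac\beta2,\frac12)=\frac{2\pi}{\beta-1}$, this equals $(1+o(1))\frac{4ry}{\kappa(\beta-1)a}$. Finally, $\frac{4r}a\big(1+\frac1{\beta-1}\big)=2\tau$.
\end{proof}

\begin{lemma}\label{LEM:approx}
Write $\|h\|_W^2:=\int|h|^2(1+x^2)W\dif x$, and fix $\eps\in(0,1)$. For all large $r$ the following holds. If $G$ is an even entire function of exponential type at most $(1-\eps)\tau$, real and square integrable on $\R$, then there is a $P\in\mathcal P_r$ with
\[
\|G-P\|_W\le e^{-\tau}\|G\|_{L^2(\R)} .
\]
\end{lemma}

We postpone the proof of Lemma~\ref{LEM:approx} to the end of the section. We also need a known sharp uncertainty principle.

\begin{theorem}[Carneiro et al.~{\cite[Theorem~6(i) and the text following it]{Car}}]\label{THM:bessel}
Let $\lambda>0$. Every entire function $F$ of exponential type at most $1$ satisfies
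\[
\int_\R|F(u)|^2|u|^{2\lambda+1}\dif u\ge j_{\lambda-1}^2\int_\R|F(u)|^2|u|^{2\lambda-1}\dif u .
\]
Equality holds for the even entire function $F_\lambda(z):=z^{1-\lambda}J_{\lambda-1}(z)/(z^2-j_{\lambda-1}^2)$, which has type $1$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{THM:rates}(i)]
We rescale by $\tau$, so that~\eqref{EQ:rayleigh} turns into the problem of Theorem~\ref{THM:bessel} in the limit.

\medskip\noindent\textbf{Step 1: Rescaling.}
By Lemma~\ref{LEM:density}(c), $W(x)\sim c'|x|^{2\lambda-1}\log^{m-1}(1/|x|)$ as $x\to0$. Fix $x_0\in(0,1/e]$ such that the two sides agree within a factor $2$ for $0<|x|\le x_0$. Put
\[
K_r:=c'\tau^{1-2\lambda}\log^{m-1}\tau,\qquad W_r(u):=W(u/\tau)/K_r,\qquad\ell(u):=1+\big|\log|u|\big| .
\]
Then $W_r(u)\to|u|^{2\lambda-1}$ for $u\ne0$. For large $r$ and $0<|u|\le x_0\tau$, the numbers $\log(\tau/|u|)$ and $\log\tau$ are at least $1$ and differ by $|\log|u||$. Hence
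\begin{equation}\label{EQ:dominate}
\tfrac12\ell(u)^{1-m}\le W_r(u)/|u|^{2\lambda-1}\le2\ell(u)^{m-1}\qquad(0<|u|\le x_0\tau).
\end{equation}
For $|u|>x_0\tau$ we have $|\log K_r|\le C\ell(u)$. With Lemma~\ref{LEM:density}(b), we obtain for each $\eps>0$
\begin{equation}\label{EQ:logWr}
\log(1/W_r(u))\le C_\eps\ell(u)+(1+\eps)\kappa|u/\tau|^\beta\qquad(u\ne0).
\end{equation}

\medskip\noindent\textbf{Step 2: Upper bound.}
Fix $\eps\in(0,1)$ and let $F(z)=F_\lambda((1-\eps)z)$. As $J_{\lambda-1}(u)=O(u^{-1/2})$ for $u\to\infty$, we have $|F(u)|\le C(1+|u|)^{-\lambda-3/2}$ on $\R$. For $q\in\{0,2\}$, it follows that
\[
\int u^qF^2W_r\dif u\to I_q:=\int u^qF^2|u|^{2\lambda-1}\dif u .
\]
Indeed, on $|u|\le x_0\tau$ we use~\eqref{EQ:dominate} and dominated convergence. The remaining part is at most $C\tau^{-2\lambda-1}\int W_r\dif u=C\tau^{-2\lambda}/K_r=O(1/\tau)$. By Theorem~\ref{THM:bessel}, $I_2/I_0=j_{\lambda-1}^2/(1-\eps)^2$.

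The function $G(x)=F(\tau x)$ thus satisfies $\int x^qG^2W\dif x\sim K_r\tau^{-1-q}I_q$. These quantities are bounded below by a fixed power of $\tau$, while Lemma~\ref{LEM:approx} gives $P\in\mathcal P_r$ with $\|G-P\|_W=O(e^{-\tau})$. So the same asymptotics hold for $P$. By~\eqref{EQ:rayleigh}, and letting $\eps\to0$, we get $\limsup_r\tau^2E_r\le j_{\lambda-1}^2$.

\medskip\noindent\textbf{Step 3: Lower bound.}
Let $0<t_0<\dots<t_r$ be the nodes of the Gauss quadrature for $\nu$ that is exact in degree $2r+1$. Applying it to~\eqref{EQ:rayleigh} shows that $E_r=t_0$, and that $p(t)=\prod_{j=1}^r(1-t/t_j)$ is optimal. Let $F_r(z)$ be the positive multiple of $p(z^2/\tau^2)$ with $\int F_r^2W_r\dif u=1$. Then
\[
\int u^2F_r^2W_r\dif u=\tau^2E_r,\qquad\max_{|z|\le Y}|F_r(z)|=F_r(iY).
\]
Fix $Y\ge1$, and apply Lemma~\ref{LEM:entropy} to $F_r$ with $w=W_r$, $y=Y$ and $a=\tau a_r$. We bound the exponent by~\eqref{EQ:logWr}, \eqref{EQ:logs} and Lemma~\ref{LEM:scale} (at $y=Y/\tau$, after substituting $u=\tau x$). For each $\eps>0$, this gives
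\[
\limsup_{r\to\infty}\max_{|z|\le Y}|F_r(z)|\le C_\eps Y^{C_\eps}e^{(1+\eps)Y},
\]
with $C_\eps$ independent of $Y$. Pass to a subsequence along which $\tau^2E_r$ tends to its lower limit. By Montel's theorem, a further subsequence of $F_r$ converges locally uniformly to an entire function $F$, which has exponential type at most $1$.

By Step 2, $\int_{|u|>U}F_r^2W_r\dif u\le C/U^2$. On $[-U,U]$, dominated convergence applies by~\eqref{EQ:dominate}. Hence $\int F^2|u|^{2\lambda-1}\dif u=1$. Fatou's lemma and Theorem~\ref{THM:bessel} now give
\[
\liminf_{r\to\infty}\tau^2E_r\ge\int F^2|u|^{2\lambda+1}\dif u\ge j_{\lambda-1}^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LEM:approx}]
By the Paley--Wiener theorem, $G(x)=\int_0^{(1-\eps)\tau}\cos(\xi x)\,\phi(\xi)\dif\xi$ with $\phi$ real. Plancherel and Cauchy--Schwarz give $\int|\phi|\le\sqrt\tau\,\|G\|_{L^2(\R)}$. By orthogonal projection onto $\mathcal P_r$ and Minkowski's inequality, it is enough to show that, for large $r$,
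\begin{equation}\label{EQ:cos}
\min_{P\in\mathcal P_r}\|\cos(\xi x)-P\|_W\le e^{-2\tau}\qquad\forall\,\xi\in[0,(1-\eps)\tau].
\end{equation}
We may use any complex polynomial of degree at most $2r$ here, since taking real and even parts does not increase the norm. By Lemma~\ref{LEM:density}(a), $\|e^{\kappa'|x|^\beta/2}\|_W<\infty$ for all $\kappa'<\kappa$.

\medskip\noindent\textbf{The case $\beta=1$.}
Fix $\kappa'\in((1-\eps)\kappa,\kappa)$. Put $h=\kappa'/\pi$, $\eta=(1-\eps)\kappa/\kappa'<1$ and $q=1-e^{-\xi/h}$, so that $0\le q\le1-r^{-\eta}$. The binomial series gives
\[
e^{i\xi x}=(1-q)^{-ihx}=\sum_{k\ge0}q^k\prod_{j=1}^k\frac{ihx+j-1}{j}.
\]
The $k$-th product is a polynomial of degree $k$. For real $x$, its squared modulus is at most
\[
\prod_{j\ge1}\Big(1+\frac{h^2x^2}{j^2}\Big)=\frac{\sinh(\kappa'x)}{\kappa'x}\le e^{\kappa'|x|}.
\]
The terms with $k>2r$ therefore have total norm at most $Cr^\eta\exp(-2r^{1-\eta})$. Taking real parts proves~\eqref{EQ:cos}, since $\tau=O(\log r)$.

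\medskip\noindent\textbf{The case $\beta>1$.}
Let $g(z)=\log|z+\sqrt{z^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$, and let $T_N$ be the Chebyshev polynomial of degree $N$. Then
\[
\sinh(Ng(z))\le|T_N(z)|\le e^{Ng(z)},\qquad g(z)\ge\arsinh|\operatorname{Im}z|.
\]
For real $x$ we have $g(x)=\arcosh\max\{1,|x|\}$, and integration by parts gives
\begin{equation}\label{EQ:green}
\int_0^\infty g(xs^{-1/\beta})\dif s=\tfrac12\Beta(\beta/2,1/2)\,|x|^\beta .
\end{equation}
As $\int_0^1s^{-1/\beta}\dif s=\frac\beta{\beta-1}$, we can fix a small $\delta>0$, then a large integer $J$, and then a small $\eta>0$, such that the numbers $u_j=(j/J)^{1/\beta}$ satisfy
\begin{equation}\label{EQ:riemann}
\frac1J\sum_{j=1}^J\arsinh\frac\eta{u_j}\ge\Big(1-\frac\eps2\Big)(1+\delta)\frac{\beta\eta}{\beta-1}.
\end{equation}
Put $a=(1+\delta)a_r$, $y=\eta a$, $N=\lfloor2r/J\rfloor$ and
\[
H(z):=\prod_{j=1}^JT_N\Big(\frac z{au_j}\Big).
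\]
The integrand in~\eqref{EQ:green} is nonincreasing in $s$. So, for real $x$,
\[
\log H(x)^2\le2r\,\Beta(\beta/2,1/2)\,|x/a|^\beta=(1+\delta)^{-\beta}\kappa|x|^\beta,
\]
and hence $\|xH\|_W\le C$. Next, $\tau y=2r(1+\delta)\beta\eta/(\beta-1)$. On the lines $|\operatorname{Im}z|=y$, \eqref{EQ:riemann} thus gives $\log|H(z)|\ge(1-\eps/2)\tau y-C$ for large $r$. On these lines,
\[
|\cos(\xi z)/H(z)|\le Ce^{-\eps\tau y/2}=Ce^{-cr}.
\]
Let $P$ interpolate $\cos(\xi z)$ at the zeros of $zH(z)$, counted with multiplicity. These zeros are real, and $\deg P\le2r$. Hermite's remainder formula states that, for real $x$,
\[
\cos(\xi x)-P(x)=\frac{xH(x)}{2\pi i}\oint\frac{\cos(\xi z)}{zH(z)(z-x)}\dif z .
\]
The contour may be taken to be the two lines, because $\cos(\xi z)$ is bounded between them. On each line, $\int|z|^{-1}|z-x|^{-1}|\dif z|\le\pi/y$ by Cauchy--Schwarz. As $y\to\infty$, we get $\|\cos(\xi x)-P\|_W\le Ce^{-cr}$. This proves~\eqref{EQ:cos}, since $\tau=o(r)$.
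\end{proof}

\section{The error decays more slowly when the infimum is not attained}
We now prove Theorem~\ref{THM:rates}(ii). Here $\nu$ vanishes exponentially fast at $0$, and a good density has to compensate by exponential growth. To compare the two effects, we write $s^{-\theta}$ as a mixture of square roots. The measure $\dif\varrho(u)=u^{-\theta-3/2}\dif u/\Beta(\theta,3/2)$ on $(0,\infty)$ satisfies
\begin{equation}\label{EQ:mixture}
\int_0^\infty\sqrt{(u-s)_+}\dif\varrho(u)=s^{-\theta}\quad(s>0),\qquad\varrho_1:=\varrho([1,\infty))=\frac2{\Beta(\theta,1/2)} .
\end{equation}
The function $\Psi(s):=\int_1^\infty\sqrt{(u-s)_+}\dif\varrho(u)$ is bounded and continuous on $[0,\infty)$. It equals $s^{-\theta}$ for $s\ge1$, and it is strictly smaller than $s^{-\theta}$ for $0<s<1$.

\begin{lemma}\label{LEM:laplace}
Let $\psi$ be continuous on a compact interval $I\subseteq[0,\infty)$, and suppose that $\psi(s)\le s^{-\theta}-c$ on $I\setminus\{0\}$, where $c\ge0$. Then, as $b\downarrow0$,
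\[
\int_{bI}\exp\big(Ab^{-\theta}\psi(t/b)\big)\dif\nu(t)\le\exp\big((-c+o(1))Ab^{-\theta}\big).
\]
\end{lemma}
\begin{proof}
Given $\eps>0$, cut $I$ into finitely many intervals $[s',s'']$ on which $\psi$ varies by at most $\eps$. By Lemma~\ref{LEM:density}(d), each contributes at most $\exp\big(Ab^{-\theta}(\psi(s'')+\eps-(s'')^{-\theta}+o(1))\big)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:rates}(ii)]
Let $b:=\big(A/(\Beta(\theta,1/2)\tau)\big)^{2/(2\theta+1)}$ be the claimed error, and let $L:=Ab^{-\theta}$. By~\eqref{EQ:mixture},
\begin{equation}\label{EQ:balance}
L\varrho_1=2\tau\sqrt b .
\end{equation}
Note that $b\to0$, $\log(1/b)=o(L)$ and $L=o(\tau)$. Fix $\eta\in(0,1)$. We show that $(1-\eta-o(1))b\le E_r\le((1+\eta)^2+o(1))b$.

\medskip\noindent\textbf{Step 1: Lower bound.}
Let $\deg p\le r$ and $\int p^2\dif\nu=1$. For $s\in[0,1-\eta]$, put $y=\sqrt{b(1-s)}$. By~\eqref{EQ:balance}, $1/\tau\le y\le1$ for large $r$. We apply Lemma~\ref{LEM:entropy} with
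\[
P(x)=p(b+x^2),\qquad w(x)=|x|\,v(b+x^2),\qquad a=a_r,
\]
so that $P(iy)=p(sb)$ and $\int P^2w\dif x\le1$. By Lemma~\ref{LEM:density}(b) and (d), for each $\eps>0$,
\[
\log(1/w(x))\le\big|\log|x|\big|+(1+\eps)\big(A(b+x^2)^{-\theta}+\kappa|x|^\beta\big)+C_\eps .
\]
The terms $|\log|x||$ and $\kappa|x|^\beta$ are handled by~\eqref{EQ:logs} and Lemma~\ref{LEM:scale}. For the remaining term, note that $\omega_{y,a}=(1+o(1))k_y$ uniformly on $[-1,1]$, and that $(b+x^2)^{-\theta}\le1$ elsewhere. For $q\ge0$ and $h>0$ we have $\int\sqrt{(q-x^2)_+}\,k_h\dif x=\sqrt{q+h^2}-h$. Together with~\eqref{EQ:mixture} and~\eqref{EQ:balance}, this gives
\begin{align*}
A\int(b+x^2)^{-\theta}k_y\dif x&=L\int(1+x^2)^{-\theta}k_{\sqrt{1-s}}\dif x\\
&=L\int_1^\infty\big(\sqrt{u-s}-\sqrt{1-s}\big)\dif\varrho(u)=L\Psi(s)-2\tau y .
\end{align*}
The term $-2\tau y$ cancels the main term of Lemma~\ref{LEM:scale}, and $\tau y=O(L)$. As $\eps$ is arbitrary, we obtain
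\[
\log p(sb)^2\le L\Psi(s)+o(L),
\]
uniformly in $p$ and $s\in[0,1-\eta]$. Since $s^{-\theta}-\Psi(s)$ is bounded below by a positive constant on $(0,1-\eta]$, Lemma~\ref{LEM:laplace} gives $\int_0^{(1-\eta)b}p^2\dif\nu=o(1)$. Hence $E_r\ge(1-\eta-o(1))b$.

\medskip\noindent\textbf{Step 2: Upper bound.}
Let $b'=(1+\eta)b$ and $L'=A(b')^{-\theta}$. Fix $\delta>0$ such that
\[
\zeta:=(1+\delta/\varrho_1)(1+\eta)^{-\theta-1/2}<1.
\]
Take a finite subset of $[1,\infty)$ containing $1$. Move the mass of $\varrho|_{[1,\infty)}$ to this set by rounding down, and then add an atom of mass $\delta$ at $1+\eta$. Call the resulting measure $\sum_jm_j\delta_{u_j}$, and put $\psi(s)=\sum_jm_j\sqrt{(u_j-s)_+}$. Then $\psi(s)\le s^{-\theta}$ for $s\ge1+\eta$. By choosing the finite set suitably, $\psi(1)$ can be made arbitrarily close to $\Psi(1)+\delta\sqrt\eta>1$. We fix it, independently of $r$, so that $\psi(1)=1+3c$ with $c>0$. Now define
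\[
G(z):=\frac{\sin z}z\prod_j\cos\Big(\tfrac12L'm_j\sqrt{z^2/b'-u_j}\Big).
\]
This function is even, entire, and real on $\R$. By~\eqref{EQ:balance}, its type is at most $1+L'(\varrho_1+\delta)/(2\sqrt{b'})=1+\zeta\tau$. Since $\frac12e^h\le\cosh h\le e^h$ for $h\ge0$, we have
\[
G(x)^2\le\frac{\sin^2x}{x^2}\,e^{L'\psi(x^2/b')}\quad(x\in\R),\qquad G(x)^2\ge C^{-1}e^{L'\psi(1)}\quad(x^2\le b').
\]
The second inequality and Lemma~\ref{LEM:density}(d) give $\int G^2W\dif x\ge e^{2cL'}$ for large $r$. The first gives, for large $r$,
\[
\int_{x^2\ge(1+\eta)b'}x^2G^2W\dif x\le e^{o(L')}+\int t\dif\nu\le e^{cL'} .
\]
Here we used Lemma~\ref{LEM:laplace} on $[1+\eta,\max_ju_j]$, and the fact that $\psi=0$ beyond this interval. Therefore
\[
\frac{\int x^2G^2W\dif x}{\int G^2W\dif x}\le(1+\eta)b'+e^{-cL'} .
\]
Finally, $\|G\|_{L^2(\R)}\le e^{O(L')}=e^{o(\tau)}$. So Lemma~\ref{LEM:approx} provides $P\in\mathcal P_r$ with $\|G-P\|_W\le1$ for large $r$. Replacing $G$ by $P$ changes the square root of the last quotient by $O(e^{-cL'})=o(\sqrt b)$. By~\eqref{EQ:rayleigh}, $E_r\le((1+\eta)^2+o(1))b$.
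\end{proof}

\section{The standard bounds fail for every polynomial when \texorpdfstring{$\alpha<1$}{alpha<1}}
Our starting point is a Nikolskii-type inequality of Nevai and Totik~\cite{NT}, which also underlies~\cite{SW}. It has a short proof from Lemma~\ref{LEM:entropy}.

\begin{lemma}\label{LEM:nikolskii}
Let $\alpha\in(0,1)$ and $n=1$. There is a constant $M$ such that every nonnegative polynomial $\sigma$ satisfies $\sigma(x)w_\alpha(x)\le M\int\sigma\dif\Gamma_\alpha$ for all $x\in\R$.
\end{lemma}
\begin{proof}
Write $\sigma=|q|^2$ on $\R$, where the zeros of $q$ lie in the closed lower half-plane. Then $\sigma(x)\le|q(x+i)|^2$. Apply Lemma~\ref{LEM:entropy} with $P(u)=q(x+u)$, $y=1$, $a=\infty$ and $w(u)=w_\alpha(x+u)\ge w_\alpha(x)e^{-|u|^\alpha}$. We may take $M=C_0\exp(\int|u|^\alpha k_1\dif u)$.
\end{proof}

The sublevel sets of $f$ may have infinite volume, so a bound on the joint density is not enough. We use the lemma one variable at a time instead.

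\begin{proof}[Proof of Theorem~\ref{THM:standard}]
We claim that for all nonnegative $\sigma\in\R[\x]$, all nonzero $g\in\R[\x]$ with leading term $c\,\x^\gamma$, and all $\delta>0$,
\[
\int_{\{|g|<|c|\delta^{|\gamma|}\}}\sigma\dif\Gamma_\alpha\le2M|\gamma|\delta\int\sigma\dif\Gamma_\alpha .
\]
We use induction on $n$; the case $n=0$ is trivial. Normalize $\int\sigma\dif\Gamma_\alpha=1$, and write $\x=(x_1,\x')$ and $\gamma=(\gamma_1,\gamma')$. The coefficient $h(\x')$ of $x_1^{\gamma_1}$ in $g$ has leading term $c\,(\x')^{\gamma'}$. Also, $\int\sigma\dif\Gamma_\alpha(x_1)$ is a nonnegative polynomial in $\x'$. By induction, the set $\{|h|<|c|\delta^{|\gamma'|}\}$ has mass at most $2M|\gamma'|\delta$ under $\sigma\dif\Gamma_\alpha$.

For $\x'$ outside this set, $|g(\x)|<|c|\delta^{|\gamma|}$ forces $x_1$ to lie within distance $\delta$ of one of the $\gamma_1$ complex roots of $g(\cdot,\x')$. Such $x_1$ form a set of length at most $2\gamma_1\delta$. By Lemma~\ref{LEM:nikolskii} and Fubini's theorem, they contribute mass at most $2M\gamma_1\delta$. This proves the claim.

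Now take $g=f$ and $\delta=1/(4M|\gamma|)$. Every feasible density in~\eqref{EQ:ub} puts mass at least $1/2$ on $\{f\ge|c|\delta^{|\gamma|}\}$, and the theorem follows.
\end{proof}

\section{Discussion}
Under $\Gamma_\alpha$, the degree of $f$ decides whether the push-forward bounds converge. The leading form then fixes the scale $\tau_r$, and the behaviour of $f$ near its infimum enters only through $\lambda$, or through $A$ and $\theta$. In particular, the bounds fail for $x^{2k}$ whenever $k>\alpha$, as conjectured in~\cite{SW}.

\subsection*{Extensions}
\begin{itemize}
\item An invertible affine substitution preserves the degree. So the threshold $d\le4$ holds for every nondegenerate Gaussian, and no fixed choice of mean or covariance restores convergence for any polynomial of higher degree.
\item The proofs of Theorems~\ref{THM:threshold} and~\ref{THM:rates} use $f$ and $\Gamma_\alpha$ only through Lemma~\ref{LEM:density}. They apply to any other feasible set and reference measure whose push-forward has the properties listed there.
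\item Our asymptotics concern a fixed polynomial, and we claim no uniformity in $f$ or $n$. For $d>2\alpha$, we do not determine the value of the limiting error.
\end{itemize}

\appendix
\section{Proof of Lemma~\ref{LEM:density}}\label{SEC:density}
The critical points of $f$ form a null set. By the coarea formula, $\nu$ therefore has the density
\[
v(t)=\int_{\{f=t\}}\frac{w_\alpha}{|\nabla f|}\dif\mathcal H^{n-1}.
\]
We prove (b) and (d) for this version of $v$. In (c), we modify it on a null set near $0$, which does not affect (b).

\medskip\noindent\textbf{A general lower bound.}
Suppose that $f(\y)\le t-\delta$ and $f(\z)\ge t+\delta$, where $0<\delta\le1$. Let $T$ be the set of points within distance $1$ of the segment $[\y,\z]$. On $T$ we have $|\nabla f|\le\Lambda:=C(2+|\y|+|\z|)^d$, with $C\ge1$. Every translate of the segment by an orthogonal vector of length less than $\delta/\Lambda$ meets $\{f=t\}$. So $T\cap\{f=t\}$ projects onto a set containing an $(n-1)$-dimensional ball of radius $\delta/\Lambda$. Hence $v(t)\ge c(\delta/\Lambda)^{n-1}\Lambda^{-1}\min_Tw_\alpha$, and so
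\begin{equation}\label{EQ:tube}
-\log v(t)\le\max_TV+C\log\frac{2+|\y|+|\z|}\delta .
\end{equation}
If one endpoint is $0$ and the other is $\x$, then $\max_TV\le\sum_i(|x_i|+1)^\alpha$, which is $(1+o(1))V(\x)$ as $|\x|\to\infty$.

\medskip\noindent\textbf{Proof of (a) and (b).}
By homogeneity, $f_d\le(V/\kappa)^{d/\alpha}$. Thus $\kappa f^{\beta/2}\le(1+o(1))V$ as $|\x|\to\infty$, which gives (a).

For (b), choose $\x^*$ with $f_d(\x^*)=1$ and $V(\x^*)=\kappa$. Given $\eps'>0$, for large $t$ we may apply~\eqref{EQ:tube} with $\y=0$, $\z=((1+\eps')t)^{1/d}\x^*$ and $\delta=1$. As $\eps'$ is arbitrary, $-\log v(t)\le(1+o(1))\kappa t^{\beta/2}$ for $t\to\infty$. On a compact interval $[t_0,t_1]\subseteq(0,\infty)$, use~\eqref{EQ:tube} with fixed points satisfying $f(\y)<t_0$ and $f(\z)>t_1$.

\medskip\noindent\textbf{Proof of (d).}
Let $N:\R^n\to\R$ be continuous, semialgebraic, positively homogeneous of degree one, and positive away from $0$. The function $t\mapsto\min\{N(\x):f(\x)\le t\}$ is semialgebraic and tends to $\infty$ as $t\downarrow0$. By its Puiseux expansion, it is asymptotic to $c_Nt^{-q}$ with $c_N,q>0$. The exponent $q$ does not depend on $N$, since any two such $N$ are comparable. By polynomial approximation on the unit sphere, $V^{1/\alpha}$ is within a factor $1+\eps$ of such an $N$, for every $\eps>0$. Hence $t^q\Phi(t)^{1/\alpha}$ has a finite positive limit. This is~\eqref{EQ:Phi}, with $\theta=\alpha q$.

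For small $t$, apply~\eqref{EQ:tube} with $\y$ a point attaining $\Phi((1-\eps)t)$, $\z=0$ and $\delta=\eps t$. This is allowed because $f(0)>0$. As $\eps$ is arbitrary, we get $-\log v(t)\le(1+o(1))At^{-\theta}$. Integrating $v$ over $[(1-\eps)t,t]$ gives the same upper bound for $-\log\nu([0,t])$. Conversely, $\nu([0,t])\le\Gamma_\alpha(\{V\ge\Phi(t)\})\le C_\eps e^{-(1-\eps)\Phi(t)}$.

\medskip\noindent\textbf{Proof of (c).}
We apply Hironaka's theorem~\cite{Hir} to the union of the hyperplane at infinity and the projective zero set of $f$, in the following form. There are a compact real analytic manifold $\mathcal M$ and a surjective analytic map $\Pi:\mathcal M\to\R\mathbb P^n$ that is a diffeomorphism over $\{\x\in\R^n:f(\x)\ne0\}$. Each point of $\mathcal M$ is the centre of a coordinate system $u$ in which the Jacobian of $\Pi$, and the pull-backs of the local equations of both hypersurfaces, are monomials times nonvanishing analytic functions.

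In an affine chart $\z$ of $\R\mathbb P^n$ where $z_0$ is the equation of the hyperplane at infinity, $z_0^df$ is the local equation of the zero set and $\dif\x=|z_0|^{-n-1}\dif\z$. Locally, $1+|\x|$ is comparable to $1/|z_0|$. Consequently, on each orthant of a coordinate system on $\mathcal M$, reflected to be the positive one, we have
\[
f=e_1(u)\,u^a,\qquad\dif\x=e_2(u)\,u^{k-\mathbf 1}\dif u,\qquad c\,u^{-h}\le1+|\x|\le C\,u^{-h}.
\]
Here $e_1,e_2$ are positive and analytic near $0$, $a,k\in\mathbb Z^n$ and $h\in\mathbb Z_{\ge0}^n$. Whenever $h_i=0$, we have $a_i\ge0$ and $k_i\ge1$. If $a\ne0$, we absorb $e_1$ into a coordinate, so that $f=u^a$.

Cover $\mathcal M$ by finitely many such charts, each contained in $(-1,1)^n$. Take a subordinate continuous partition of unity whose members are positive at the centres of their charts. This splits $\nu$ into finitely many pieces. Each is the image under $f$ of a measure $\varphi(u)u^{k-\mathbf 1}\dif u$ on $(0,1)^n$, where $\varphi\ge0$ is continuous on $[0,1]^n$ and contains the factor $w_\alpha$. If $a$ has no positive entry, the piece vanishes near $t=0$, and we discard it.

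Let $\lambda'>0$ be the least ratio $k_i/a_i$, over all pieces and all $i$ with $h_i=0$ and $a_i>0$. Such indices exist because $f$ has a zero in $\R^n$. Since $w_\alpha$ decays faster than any power, $\varphi u^{-Kh}$ extends continuously to $[0,1]^n$ for every $K$. Replacing $(\varphi,k)$ by $(\varphi u^{-Kh},k+Kh)$ with $K$ large, we may assume that $k_i>\lambda'a_i$ whenever $h_i>0$. Now $k_i\ge\lambda'a_i$ for all $i$.

Fix a piece, let $I=\{i:k_i=\lambda'a_i\}$, and suppose first that $l:=|I|\ge1$. We mark the coordinates outside $I$ with primes. For $i\in I$, substitute $u_i^{a_i}=e^{-S\xi_i}$, where $S>0$ and $\xi$ lies in the standard simplex $\Delta\subseteq\R^I$. Then $t=u^a$ means $S=\log(1/t)+\log (u')^{a'}$. The density of the piece at $t$ is a positive constant times
\[
t^{\lambda'-1}\int_{\{u':\,S>0\}}S^{l-1}\int_\Delta\varphi\big((e^{-S\xi_i/a_i})_{i\in I},u'\big)\dif\xi\;(u')^{k'-\lambda'a'-\mathbf 1}\dif u' .
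\]
All entries of $k'-\lambda'a'$ are positive, and $S/\log(1/t)\le1+|\log(u')^{a'}|$ for $t\le1/e$. By dominated convergence, the density divided by $t^{\lambda'-1}\log^{l-1}(1/t)$ tends to a positive multiple of
\[
\int\varphi(0,u')\,(u')^{k'-\lambda'a'-\mathbf 1}\dif u' .
\]
This integral is positive. Indeed, $h_i=0$ for $i\in I$, so for small $u'>0$ the point $\Pi(0,u')$ lies in $\R^n$, and $\varphi(0,u')>0$.

If $I=\emptyset$, choose $i$ with $a_i>0$, lower $k_i$ to $\lambda'a_i$, and move the surplus power of $u_i$ into $\varphi$. The same computation applies with $l=1$ and limit zero, so this piece has density $o(t^{\lambda'-1})$. Summing over the pieces gives $v(t)\sim c\,t^{\lambda'-1}\log^{m-1}(1/t)$, where $c>0$ and $m$ is the largest value of $|I|$.

Finally, $\int f^{-s}\dif\Gamma_\alpha=\int t^{-s}\dif\nu<\infty$ for $0<s<\lambda'$. For $s\ge\lambda'$, the function $f^{-s}$ is not integrable near the points $\Pi(0,u')\in\R^n$ above. Hence $\lambda'=\lambda$. \qed

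\end{document}
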